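# Dirichlet sampling for linear bandits: variance-adaptive regret from two bootstrap replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet sampling explores by refitting a model on randomly reweighted observations, completed by a few artificial ones, so that the data set the amount of exploration. We prove that this principle works in linear bandits with adversarial action sets, provided the agent draws two replicates and extrapolates from one through the other. The resulting policy solves one linear maximisation per round and estimates no variance, yet its regret is $\widetilde{\mathcal O}(d^{3/2}\sqrt{\sum_t\sigma_t^2}+d^{5/2})$ for arbitrary unknown noise variances $\sigma_t^2$. With polynomially many actions, the leading term improves to $d\sqrt{\sum_t\sigma_t^2}$. A variant covers all elicitable risk measures with bounded curvature. Without extrapolation, the best regret over all fixed artificial observations is $T^{2/3+o(1)}$ in polylogarithmic dimension, which disproves a conjecture of Saux (2024).

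> *Un coup de dés jamais n'abolira le hasard.*
> — Stéphane Mallarmé

## Outline and contributions

Saux (2024, Chapter 7) introduced LinDS, a linear bandit policy that is greedy with respect to a Bayesian bootstrap regression (Rubin, 1981). His Conjecture 7.9 states that suitable fixed artificial observations, called exploration variables, give it regret $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$, or $\widetilde{\mathcal O}(\sqrt{dT\log K})$ with $K$ actions. Behind the conjecture lies a broader question: can reweighting find the right amount of exploration in each direction, without a noise model? We answer both.

- **Variance-adaptive regret (Theorem 2.3).** Our main result is that an extrapolated version of LinDS has regret governed by the sum of the unknown noise variances. To our knowledge, it is the first such bound in linear bandits for a bootstrap policy, and the first for a policy that accesses changing action sets only through one linear maximisation per round.
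- **Bootstrap validity under adaptive sampling (Theorem 4.1).** In every direction, the distance between two replicates, multiplied by $\widetilde{\mathcal O}(\sqrt d)$, bounds the true error with constant probability. The noise may vanish in some directions. The proof counts level crossings and needs no Gaussian approximation.
- **Elicitable risk measures (Theorem 6.1).** A data-dependent exploration level extends the guarantee to losses of bounded curvature, including expectiles.
- **The exact exponent of LinDS (Theorem 7.1, Proposition 7.2).** The conjecture is false, even for two actions per round fixed in advance. The correct exponent is $2/3$.

## 1 What is known? Bootstrap exploration and unknown variances

**Bootstrap policies.** Eckles and Kaptein (2014) and Osband and Van Roy (2015) proposed reweighting as a substitute for posterior sampling. For multiarmed bandits, guarantees were obtained by Kveton et al. (2019a), Riou and Honda (2020), Baudry et al. (2021), Wan et al. (2023) and Vashishtha and Maillard (2026). For linear bandits, Kveton et al. (2019b) inject noise for every observation, which fixes the exploration scale in advance. Wu et al. (2022) resample residuals arm by arm, for a fixed finite action set and a noise level bounded from below.

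**Variance adaptation.** Following Zhang et al. (2021), Zhao et al. (2023) reached regret $\widetilde{\mathcal O}(d\sqrt{\sum_t\sigma_t^2}+d)$ by layered elimination; see also Jun and Kim (2024). Xu et al. (2023) gave a stratified variant of Thompson sampling. These methods build variance estimates into explicit confidence radii.

**Inflation.** Linear Thompson sampling is usually analysed with an inflated posterior (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017), and may fail otherwise (Hamidi and Bayati, 2020). For a fixed action set and a known noise scale, Gopalan (2026) removes the resulting factor $\sqrt d$.

**Table 1** – Regret for bounded noise, up to logarithms, with $\mathsf V=\sum_t\sigma_t^2$ and $D=d\wedge(1+\log K)$.

| Algorithm | Regret | Decision rule |
|---|---|---|
| Agrawal and Goyal (2013) | $d\sqrt{DT}$ | One linear maximisation |
| Gopalan (2026), fixed action set | $d\sqrt T$ | One linear maximisation |
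| Zhao et al. (2023) | $d(\sqrt{\mathsf V}+1)$ | Layered elimination |
| Xu et al. (2023) | $d^{3/2}(\sqrt{\mathsf V}+1)$ | Stratified sampling |
| LinDS (Section 7) | $dT^{2/3}$, exponent tight | One linear maximisation |
| LinDS-X (Section 2) | $d\sqrt D(\sqrt{\mathsf V}+d)$ | One linear maximisation |

## 2 Extrapolated Dirichlet sampling

**Setting.** Fix $T\geqslant2$ and $\delta\in(0,1/2)$. At round $t$, the agent receives a nonempty compact subset $\mathcal X_t$ of the Euclidean unit ball of $\mathbb R^d$, which may depend on the past. It plays $X_t\in\mathcal X_t$ and observes $Y_t=\langle\theta^\star,X_t\rangle+\eta_t$. The pseudo regret is
$$\mathcal R_T=\sum_{t=1}^T\langle\theta^\star,X_t^\star-X_t\rangle,\qquad X_t^\star\in\operatorname*{argmax}_{x\in\mathcal X_t}\langle\theta^\star,x\rangle .$$
The $\sigma$-algebra $\mathcal G_t$ contains $\mathcal X_t$ and everything that happened before round $t$, and $\bar{\mathcal G}_t$ adds the random draws and the action of round $t$. We let $K\leqslant\infty$ bound the size of the action sets and put $D=d\wedge(1+\log K)$.

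**Assumption 2.1** (Bounded noise). *We have $\|\theta^\star\|_2\leqslant1$ and, for a known $b\geqslant1$, $|\eta_t|\leqslant b$ and $|\mathbb E[\eta_t\mid\bar{\mathcal G}_t]|\leqslant b/T$.*

The small bias is allowed only so that we can clip unbounded rewards. The quantities $\sigma_t^2=\mathbb E[\eta_t^2\mid\bar{\mathcal G}_t]$ are arbitrary and never revealed.

**Tuning.** For a large absolute constant $C_0$, set
$$\iota=\lceil C_0\log(dT/\delta)\rceil,\qquad\lambda=16d\iota^2,\qquad\gamma=56\iota\sqrt\lambda .$$
We write $A\lesssim B$ if $A\leqslant\iota^CB$ for an absolute constant $C$. A quantity is *polynomial* if it is at most $C(dT\iota/\delta)^C$, with $C$ absolute and independent of $C_0$. Finitely many such quantities appear below, and we take $C_0$ large enough that each is at most $e^{\iota/100}$.

**Definition 2.2** (Designs). *Let $V_t=2\lambda I_d+\sum_{s<t}w_sX_sX_s^\top$.*

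- *The **plain design** takes $P_t=I_d$ and $w_t=1$.*
- *The **balanced design** takes $P_t=V_t/(2\lambda)$ and $w_t=1/\|X_t\|_{P_t^{-1}}$, with $w_t=1$ if $X_t=0$.*

Both designs are computed from the actions alone. Weighting by inverse uncertainty is inspired by He et al. (2022) and Zhao et al. (2023); here the weights are neither capped nor split into layers.

---

**Algorithm 1** LinDS-X

For $t=1,\dots,T$:

1. Diagonalise $P_t=\sum_{i=1}^dp_iv_iv_i^\top$.
2. List the triples $(x_j,y_j,w_j)$ consisting of $(X_s,Y_s,w_s)$ for $s<t$ and $\lambda$ copies of each exploration variable $(v_i,\pm b\sqrt{p_i},1)$. For $z$ with positive entries, let
$$\theta_t(z)=\operatorname*{argmin}_{\theta\in\mathbb R^d}\sum_jz_jw_j(y_j-\langle\theta,x_j\rangle)^2 .$$
3. Draw two fresh independent vectors $Z,Z'$ of i.i.d. $\mathcal E(1)$ weights.
4. Set $\bar\theta_t=\theta_t(Z)+\gamma\,(\theta_t(Z)-\theta_t(Z'))$ and play $X_t\in\operatorname{argmax}_{x\in\mathcal X_t}\langle\bar\theta_t,x\rangle$.

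---

Normalising $Z$ gives uniform Dirichlet weights and leaves $\theta_t(Z)$ unchanged. With the plain design and $\gamma=0$, this is LinDS.

**Theorem 2.3** (Pseudo regret of LinDS-X). *Under Assumption 2.1, with probability at least $1-\delta$:*

*(i) with the balanced design,*
$$\mathcal R_T\lesssim d\sqrt D\left(\sqrt{\textstyle\sum_{t=1}^T\sigma_t^2}+bd\right);$$

*(ii) with the plain design, $\mathcal R_T\lesssim bd\sqrt{DT}$.*

In a multiarmed bandit, the exploration variables move the index of an arm pulled $n$ times by only $\widetilde{\mathcal O}(bd/n)$. Exploration at scale $\sigma/\sqrt n$ therefore comes from reweighting the real rewards. In a noiseless problem, the bound (i) is polylogarithmic in $T$.

**Corollary 2.4** (Unbounded rewards). *Suppose the raw noise $\eta_t^0$ is conditionally centred and $\mathbb E[(|\eta^0_t|-a)_+\mid\bar{\mathcal G}_t]\leqslant a/T$ for some $a\geqslant1$. If rewards are clipped to $[-a-1,a+1]$, Theorem 2.3 holds with $b=3a$ and $\sigma_t^2\leqslant\mathbb E[(\eta_t^0)^2\wedge b^2\mid\bar{\mathcal G}_t]$.*

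*Proof of Corollary 2.4.* Mean rewards lie in $[-1,1]$, so the noise after clipping satisfies $|\eta_t|\leqslant|\eta_t^0|\wedge3a$ and $|\eta_t-\eta_t^0|\leqslant(|\eta_t^0|-a)_+$. ■

If the conditional $p$-th moments are at most $1$ for some $p>1$, one may take $a=T^{1/p}$. For uniformly light tails of unknown scale, $a=\log^2T$ works for all large $T$.

**Elementary properties.** In both designs, for $s\leqslant t$,
$$I_d\preccurlyeq P_s\preccurlyeq P_t\preccurlyeq\frac{V_t}{2\lambda}\preccurlyeq t^2I_d,\qquad w_s\|X_s\|_{P_s^{-1}}\leqslant1,\qquad h_s:=w_s\|X_s\|^2_{V_s^{-1}}\leqslant\frac1{2\lambda}.\tag{2.1}$$
The bound $t^2I_d$ follows by induction from $w_s\|X_s\|_2\leqslant\|P_s\|^{1/2}\leqslant s$, and the others are immediate. Since $\det V_{t+1}=(1+h_t)\det V_t$,
$$\sum_{t=1}^Th_t\leqslant2\log\frac{\det V_{T+1}}{\det V_1}\leqslant d\iota .\tag{2.2}$$

## 3 Concentration of the weighted bootstrap

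We start with a form of the empirical Bernstein supermartingale (Fan et al., 2015; Howard et al., 2021).

**Lemma 3.1** (Empirical Bernstein bound). *Let $c_s,m_s$ be $\bar{\mathcal G}_s$-measurable with $|c_s|\leqslant1/(4b)$, and let $y>0$. With probability at least $1-e^{-y}$, for all $t\leqslant T$,*
$$\sum_{s<t}c_s\eta_s\leqslant\sum_{s<t}c_s^2(\eta_s-m_s)^2+y+1 .$$

*Proof of Lemma 3.1.* Clipping $m_s$ to $[-b,b]$ decreases the right-hand side, so we may assume $|c_s(\eta_s-m_s)|\leqslant1/2$. As $e^{a-a^2}\leqslant1+a$ for $a\geqslant-1/2$,
$$\mathbb E\big[e^{c_s\eta_s-c_s^2(\eta_s-m_s)^2}\mid\bar{\mathcal G}_s\big]\leqslant e^{c_sm_s}\big(1+c_s\mathbb E[\eta_s-m_s\mid\bar{\mathcal G}_s]\big)\leqslant e^{1/T}.$$
Ville's inequality concludes. ■

Fix $t\leqslant T$ and drop it from the notation. Extend $\eta_j=y_j-\langle\theta^\star,x_j\rangle$ to the exploration variables and define
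$$V(z)=\sum_jz_jw_jx_jx_j^\top,\qquad S(z)=\sum_jz_jw_j\eta_jx_j,\qquad N(z)=\sum_{s<t}z_sw_s\eta_sX_s .$$
Then $V(\mathbf 1)=V$ and $\theta(z)-\theta^\star=V(z)^{-1}S(z)$. Let $\Gamma_i^\pm$ be the total weight of the copies of $(v_i,\pm b\sqrt{p_i},1)$, and set $\Lambda_t=\sum_{s<t}\eta_s^2$ and $\varepsilon=4\sqrt{\iota/\lambda}$.

**Definition 3.2** (Regular weights). *A vector $z$ is **regular** at round $t$ if:*

*(i) $\max_jz_j\leqslant\iota$ and $|\Gamma_i^\pm-\lambda|\leqslant\varepsilon\lambda$ for all $i$;*

*(ii) $(1-\varepsilon)V\preccurlyeq V(z)\preccurlyeq(1+\varepsilon)V$;*

*(iii) $\|N(z)\|_{P^{-1}}\leqslant64\iota^2(\sqrt{\Lambda_t}+b)$;*

*(iv) whenever $\|u\|_P\leqslant1/(4b\iota)$ and $\|\Delta\|_2\leqslant5bT$,*
$$\langle u,N(z)\rangle\leqslant\iota\sum_{s<t}z_sw_s^2\langle u,X_s\rangle^2(\eta_s-\langle\Delta,X_s\rangle)^2+3d\iota .$$

**Lemma 3.3** (Weights are regular). *At each round, $Z$ is irregular with probability at most $e^{-\iota/2}$. Consequently, the event*
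$$\mathcal H=\big\{\forall t\leqslant T,\ \mathbb P(Z\text{ is irregular at round }t\mid\mathcal G_t)\leqslant e^{-\iota/4}\big\}$$
*has probability at least $1-\delta/4$. This holds for any polynomial $\lambda\geqslant16d\iota^2$ and any exploration rewards.*

*Proof of Lemma 3.3.* We show that each condition fails with probability at most a polynomial times $e^{-\iota}$. The claim on $\mathcal H$ then follows from Markov's inequality and a union bound.

**Conditions (i) and (ii).** We have $\mathbb P(Z_j>\iota)=e^{-\iota}$, and $\log\mathbb Ee^{a(Z_j-1)}\leqslant a^2$ for $|a|\leqslant1/2$. Chernoff's bound gives $\mathbb P(|\Gamma_i^\pm-\lambda|>\varepsilon\lambda)\leqslant2e^{-4\iota}$.

Given $\mathcal G_t$, the matrices $M_j=w_jV^{-1/2}x_jx_j^\top V^{-1/2}$ sum to $I_d$ and have norm at most $1/(2\lambda)$. For independent symmetric matrices $A_j$ and $\mu>0$, Tropp (2012, Theorem 3.6) gives
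$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_jA_j\big)\geqslant\varepsilon\Big)\leqslant e^{-\mu\varepsilon}\operatorname{Tr}\exp\Big(\textstyle\sum_j\log\mathbb Ee^{\mu A_j}\Big).$$
Take $A_j=\pm(Z_j-1)M_j$ and $\mu=\varepsilon\lambda$. The sum of logarithms is at most $\mu^2I_d/(2\lambda)$, so (ii) fails with probability at most $2de^{-8\iota}$.

Since $Z$ is independent of $\mathcal G_t$, it remains to prove (iii) and (iv) for a deterministic $z$ with entries at most $\iota$.

**Condition (iii).** We use the recursion of Zhao et al. (2023). Let $L_s=\iota^{-1}\sum_{r<s}z_rw_r\eta_rX_r$ and $n_s=\|L_s\|_{P_s^{-1}}$. By (2.1),
$$n_{s+1}^2\leqslant n_s^2+2a_s\eta_s+\eta_s^2,\qquad a_s=\iota^{-1}z_sw_sX_s^\top P_s^{-1}L_s,\qquad|a_s|\leqslant n_s .$$
For each $R\in\{64\iota bk:1\leqslant k\leqslant T\}$, apply Lemma 3.1 with $c_s=16\iota R^{-2}a_s\mathbb 1_{n_s\leqslant R}$, $m_s=0$ and $y=\iota$. If $n_s$ exceeds $R$ by time $t$, summing the recursion up to the first such time gives
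$$R^2<33\iota\Lambda_t+R^2/4 .$$
Hence $n_t\leqslant R$ for the smallest grid point with $R^2\geqslant44\iota\Lambda_t$. This gives $n_t\leqslant7\sqrt{\iota\Lambda_t}+64\iota b$, which implies (iii).

**Condition (iv).** Let $c_s(u)$ be $z_sw_s\langle u,X_s\rangle$ clipped to $[-1/(4b),1/(4b)]$, and
$$F(u,\Delta)=\sum_{s<t}c_s(u)\eta_s-c_s(u)^2(\eta_s-\langle\Delta,X_s\rangle)^2 .$$
On $\{\|u\|_2\leqslant1/b,\ \|\Delta\|_2\leqslant5bT\}$, this function has a polynomial Lipschitz constant in $(bu,\Delta/b)$. It is thus determined up to an error of $1$ by its values on a deterministic net of at most $e^{d\iota}$ points. Lemma 3.1 with $y=(d+1)\iota$ gives $F\leqslant3d\iota$ on the whole domain, with probability at least $1-e^{-\iota}$. If $\|u\|_P\leqslant1/(4b\iota)$, then $u$ is in the domain and no clipping occurs, by (2.1). We conclude using $z_s^2\leqslant\iota z_s$. ■

Define the residuals $r_j(z)=y_j-\langle\theta(z),x_j\rangle$ and the matrix $\Sigma(z)=\sum_jz_jw_j^2r_j(z)^2x_jx_j^\top$. The next lemma bounds the error of a replicate by its own residuals.

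**Lemma 3.4** (Sandwich bound). *If $z$ is regular, then*
$$\|S(z)-N(z)\|_{P^{-1}}\leqslant4\lambda b,\qquad\|S(z)\|_{P^{-1}}\leqslant5\lambda bT,$$
$$\Sigma(z)\succcurlyeq\lambda b^2P,\qquad\|S(z)\|_{\Sigma(z)^{-1}}\leqslant5\sqrt\lambda .$$

*Proof of Lemma 3.4.* We have
$$S(z)-N(z)=\sum_i\big[(\Gamma_i^+-\Gamma_i^-)b\sqrt{p_i}-(\Gamma_i^++\Gamma_i^-)\langle\theta^\star,v_i\rangle\big]v_i .\tag{3.1}$$
Since $\varepsilon=1/\sqrt{d\iota}$, its $P^{-1}$-norm is at most $2\varepsilon\lambda b\sqrt d+3\lambda\leqslant4\lambda b$. The second claim follows from $\|N(z)\|_{P^{-1}}\leqslant\iota bT$. The third follows from $\Gamma_i^\pm\geqslant\lambda/2$ and $(B-y)^2+(B+y)^2\geqslant2B^2$.

As $V(z)\succcurlyeq\lambda P$, the error $\Delta=\theta(z)-\theta^\star$ satisfies $\|\Delta\|_2\leqslant\|S(z)\|_{P^{-1}}/\lambda\leqslant5bT$. Let $\|u\|^2_{\Sigma(z)}=d$, so that $\|u\|_P\leqslant\sqrt{d/\lambda}/b=1/(4b\iota)$. Condition (iv) gives $\langle u,N(z)\rangle\leqslant4d\iota=\sqrt{\lambda d}$, and the first claim gives $\langle u,S(z)-N(z)\rangle\leqslant4\sqrt{\lambda d}$. Taking the supremum over $u$ concludes. ■

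## 4 Technical detour: anticoncentration by counting crossings

The noise may be far larger in some directions than in others. Fluctuations of $V(z)$ mix these directions, so the linear term of the bootstrap expansion need not dominate. We avoid that expansion altogether.

**Theorem 4.1** (Two replicates bound the error). *On the event $\mathcal H$, in either design, for all $t\leqslant T$, $x\in\mathbb R^d$ and $\gamma'\geqslant2$,*
$$\mathbb P\Big(|\langle x,\theta_t(Z)-\theta^\star\rangle|>\gamma'\,|\langle x,\theta_t(Z)-\theta_t(Z')\rangle|\ \Big|\ \mathcal G_t\Big)\leqslant\frac{7\iota\sqrt\lambda}{\gamma'}+e^{-\iota/4}.$$
*In particular, $\mathbb P(\langle x,\bar\theta_t\rangle\geqslant\langle x,\theta^\star\rangle\mid\mathcal G_t)\geqslant1/3$.*

Counting zeros along a Gaussian rotation is an idea that Kane (2011) used for polynomial threshold functions. A degree bound alone would lose a factor $d$ here; Jensen's formula reduces this loss to a logarithm.

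*Proof of Theorem 4.1.* We condition on $\mathcal G_t$ and fix $x\neq0$. Let $f(z)=\langle x,\theta(z)-\theta^\star\rangle$ and $u(z)=V(z)^{-1}x$. Differentiating the normal equations gives $\partial_jf=w_j\langle u(z),x_j\rangle r_j(z)$, so
$$\mathrm{se}(z):=\Big(\sum_jz_j(\partial_jf(z))^2\Big)^{1/2}=\|u(z)\|_{\Sigma(z)}>0 .$$
Since $f(z)=\langle u(z),S(z)\rangle$, Lemma 3.4 yields
$$|f(z)|\leqslant5\sqrt\lambda\,\mathrm{se}(z)\qquad\text{for regular }z.\tag{4.1}$$

**Rotating the weights.** Let $G_j,G_j'$ be independent standard Gaussian vectors in $\mathbb R^2$, and set
$$G_j(\tau)=G_j\cos\tau+G_j'\sin\tau,\qquad Z_j(\tau)=\tfrac12\|G_j(\tau)\|_2^2,\qquad\varphi(\tau)=f(Z(\tau)).$$
Almost surely all $Z_j(\tau)$ are positive for all real $\tau$, so $\varphi$ is real analytic. For each $\tau$, $Z(\tau)$ has the law of $Z$, and the derivative of $G(\tau)$ is a standard Gaussian vector independent of $G(\tau)$. Hence
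$$\varphi'(\tau)\mid G(\tau)\ \sim\ \mathcal N\big(0,\,2\,\mathrm{se}(Z(\tau))^2\big).\tag{4.2}$$

Let $n$ be the largest number of times $\varphi$ takes a single value on $[-\pi/2,\pi/2)$. For any interval $J$, the change of variables formula gives $\int_{-\pi/2}^{\pi/2}|\varphi'|\mathbb 1_{\varphi\in J}\,d\tau\leqslant n|J|$. Taking expectations and using (4.2),
$$2\sqrt\pi\,\mathbb E\big[\mathrm{se}(Z)\mathbb 1_{f(Z)\in J}\big]\leqslant|J|\,\mathbb E[n].\tag{4.3}$$

**Counting crossings.** We claim that $\mathbb E[n]\leqslant\iota$. Each $Z_j(\tau)$ is a trigonometric polynomial of degree one in $2\tau$. Thus $(\varphi(\tau)-y)\det V(Z(\tau))$ is one of degree at most $d$. By (4.2), $\varphi$ is almost surely nonconstant, so $n\leqslant2d$.

Now let $\tau_k=k\pi/3$ for $k=0,1,2$. Consider the event where the three vectors $Z(\tau_k)$ are regular and $|\varphi'(0)|\geqslant\mathrm{se}(Z(0))/d$. Its complement has probability at most $3e^{-\iota/4}+1/d$. Trigonometric interpolation gives
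$$Z(\tau)=\sum_{k=0}^2\ell_k(\tau)Z(\tau_k),\qquad\ell_k(\tau)=\frac{1+2\cos(2\tau-2\tau_k)}3 ,$$
which extends $Z(\tau)$ to complex $\tau$. We have $\sum_k\ell_k=1$, and $\sum_k|\ell_k|\leqslant L_0$ on the disc $|\tau|\leqslant\pi$, for an absolute constant $L_0$. On this disc, condition (ii) implies
$$\|V^{-1/2}V(Z(\tau))V^{-1/2}-I_d\|\leqslant L_0\varepsilon\leqslant1/2 .$$
So $\varphi=x^\top V(Z(\cdot))^{-1}S(Z(\cdot))$ is holomorphic there. Lemma 3.4 and (2.1) give
$$\max_{|\tau|\leqslant\pi}|\varphi(\tau)|\leqslant5L_0bT\|x\|_2,\qquad|\varphi'(0)|\geqslant\frac{\sqrt\lambda\,b\,\|u(Z(0))\|_2}d\geqslant\frac{b\|x\|_2}{4d\sqrt\lambda\,T^2}.$$
By Cauchy's estimate, the ratio $Q=\max_{|\tau|\leqslant2}|\varphi'(\tau)|/|\varphi'(0)|$ is polynomial. By Jensen's formula, $\varphi'$ has at most $\log Q/\log(4/\pi)\leqslant\iota/20$ zeros in $|\tau|\leqslant\pi/2$. Rolle's theorem gives $n\leqslant1+\iota/20$ on this event, and therefore
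$$\mathbb E[n]\leqslant1+\iota/20+2d\,(3e^{-\iota/4}+1/d)\leqslant\iota .$$

**Conclusion of the proof.** Condition on $a=f(Z)$, which we may assume nonzero, and let $J=(a-|a|/\gamma',a+|a|/\gamma')$. If $Z'$ is regular and $f(Z')\in J$, then $|f(Z')|\geqslant|a|/2$, so $\mathrm{se}(Z')\geqslant|a|/(10\sqrt\lambda)$ by (4.1). By (4.3),
$$\mathbb P(f(Z')\in J)\leqslant\frac{10\sqrt\lambda}{|a|}\cdot\frac{2|a|\,\iota}{2\sqrt\pi\,\gamma'}+e^{-\iota/4}\leqslant\frac{7\iota\sqrt\lambda}{\gamma'}+e^{-\iota/4}.$$
Finally, $f(Z)\geqslant f(Z')$ with probability at least $1/2$, by symmetry. If also $|f(Z)|\leqslant\gamma|f(Z)-f(Z')|$, then $\langle x,\bar\theta_t-\theta^\star\rangle\geqslant0$. Both occur with probability at least $1/2-1/8-e^{-\iota/4}\geqslant1/3$. ■

## 5 Regret analysis of LinDS-X

We use the saturated-action argument of Agrawal and Goyal (2013), in a form that adds no $\sqrt T$ term. We also need a standard fact. For an adapted sequence $U_t\in[0,1]$ with conditional means $\bar U_t$, each of the inequalities
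$$\sum_{t\leqslant T}U_t\leqslant2\sum_{t\leqslant T}\bar U_t+\iota,\qquad\sum_{t\leqslant T}\bar U_t\leqslant2\sum_{t\leqslant T}U_t+2\iota\tag{5.1}$$
holds with probability at least $1-e^{-\iota}$. This follows from Markov's inequality, since $e^u\leqslant1+2u$ and $e^{-u}\leqslant1-u/2$ on $[0,1]$.

**Lemma 5.1** (From optimism to regret). *Let $X_t$ be greedy for a random parameter $\bar\theta_t$, let $g_t$ be a $\mathcal G_t$-measurable norm, and let $\xi\geqslant0$. Consider the following conditions, given $\mathcal G_t$:*

*(a) $|\langle x,\bar\theta_t-\theta^\star\rangle|\leqslant g_t(x)$ for all $x\in\mathcal X_t$, with probability at least $1-e^{-\iota/5}$;*

*(b) $\langle X_t^\star,\bar\theta_t-\theta^\star\rangle\geqslant-\xi$ with probability at least $1/12$.*

*Outside an event of probability $2e^{-\iota}$, if they hold at every round, then $\mathcal R_T\lesssim\sum_tg_t(X_t)+T\xi+1$.*

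*Proof of Lemma 5.1.* Write $\mathrm{gap}(x)=\langle\theta^\star,X_t^\star-x\rangle\in[0,2]$. Let $\bar x$ minimise $g_t$ over the nonempty compact set $\mathcal U=\{x\in\mathcal X_t:\mathrm{gap}(x)\leqslant g_t(x)+\xi\}$. On the event in (a), greediness gives
$$\mathrm{gap}(X_t)\leqslant\mathrm{gap}(\bar x)+g_t(\bar x)+g_t(X_t)\leqslant2g_t(\bar x)+g_t(X_t)+\xi .$$
Both events occur with probability at least $1/13$. In that case $X_t\in\mathcal U$, so $g_t(X_t)\geqslant g_t(\bar x)$. Hence
$$\mathbb E[\mathrm{gap}(X_t)\mid\mathcal G_t]\leqslant27\,\mathbb E[g_t(X_t)\wedge2\mid\mathcal G_t]+\xi+2e^{-\iota/5}.$$
Apply (5.1) to $\mathrm{gap}(X_t)/2$ and to $(g_t(X_t)\wedge2)/2$. ■

*Proof of Theorem 2.3.* We work on $\mathcal H$. Theorem 4.1 gives condition (b) with $\xi=0$. Define
$$\Omega_t=\sum_{s<t}w_s^2\eta_s^2X_sX_s^\top+8\lambda b^2P_t\ \succcurlyeq\ \sum_jw_j^2\eta_j^2x_jx_j^\top .$$
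Set $\rho_t=b\sqrt d$ in the plain design and $\rho_t=\sqrt{\Lambda_t/d}+b\sqrt d$ in the balanced design. We show that (a) holds with
$$g_t(x)=\iota^C\big(\sqrt{dD}\,\|V_t^{-1}x\|_{\Omega_t}+\rho_t\|x\|_{V_t^{-1}}\big).$$

**Bound on the prediction error.** Let $z$ be regular and $\|u\|_\Omega^2=d$, so that $\|u\|_P\leqslant1/(4b\iota)$. Condition (iv) with $\Delta=0$ and Lemma 3.4 give $\langle u,S(z)\rangle\leqslant d\iota^2+19d\iota$. This proves the first of the bounds
$$\|S(z)\|_{\Omega^{-1}}\lesssim\sqrt d,\qquad\|S(z)\|_{V^{-1}}\lesssim\rho_t .\tag{5.2}$$
The second follows from $\Omega\preccurlyeq4b^2V$ in the plain design, and from condition (iii) and Lemma 3.4 in the balanced design.

By condition (ii), replacing $V(z)^{-1}$ by $V^{-1}$ changes $x^\top V(z)^{-1}S(z)$ by at most $2\varepsilon\|x\|_{V^{-1}}\|S(z)\|_{V^{-1}}$. Since $\gamma\varepsilon\lesssim1$, for regular $Z,Z'$ and $u=V^{-1}x$ we obtain
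$$|\langle x,\bar\theta_t-\theta^\star\rangle|\lesssim\sqrt d\,\|u\|_\Omega+\sqrt d\,|\langle u,S(Z)-S(Z')\rangle|+\rho_t\|x\|_{V^{-1}} .$$

Given the values $|Z_j-Z_j'|$, the signs of $Z_j-Z'_j$ are independent and uniform. When these values are at most $\iota$, Hoeffding's inequality gives, for fixed $u$,
$$|\langle u,S(Z)-S(Z')\rangle|\leqslant\iota\sqrt{2y}\,\|u\|_\Omega$$
except with probability $2e^{-y}$. Take a union bound over the $K$ actions, or over a $1/2$-net of the $\Omega$-sphere with at most $5^d$ points. The left-hand side is then $\lesssim\sqrt D\|u\|_\Omega$ for all actions, except with probability $2e^{-\iota}$. This proves (a).

**Plain design.** Here $g_t(x)\lesssim b\sqrt{dD}\|x\|_{V_t^{-1}}$, and $\sum_t\|X_t\|_{V_t^{-1}}\leqslant\sqrt{Td\iota}$ by (2.2). Lemma 5.1 gives (ii).

**Balanced design.** Write $\Lambda=\Lambda_{T+1}$ and omit the rounds with $X_t=0$. We have $1/w_t=2\lambda h_t$ and $\|X_t\|_{V_t^{-1}}=\sqrt{2\lambda}\,h_t$. By (2.2),
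$$\sum_t\frac1{w_t}\leqslant2\lambda d\iota,\qquad\sum_t\rho_t\|X_t\|_{V_t^{-1}}\lesssim d\sqrt\Lambda+bd^2 .\tag{5.3}$$
The Sherman–Morrison formula gives $w_tV_t^{-1}X_tX_t^\top V_t^{-1}=(1+h_t)(V_t^{-1}-V_{t+1}^{-1})$. Summing over $t>s$ for each $s$, and using (2.1),
$$\sum_tw_t\|V_t^{-1}X_t\|^2_{\Omega_t}\leqslant2\sum_sw_s^2\eta_s^2\|X_s\|^2_{V_{s+1}^{-1}}+4b^2\sum_th_t\leqslant\frac\Lambda\lambda+4b^2d\iota .$$
The Cauchy–Schwarz inequality and (5.3) give $\sum_t\|V_t^{-1}X_t\|_{\Omega_t}\lesssim\sqrt{d\Lambda}+bd^{3/2}$. Lemma 5.1 now yields
$$\mathcal R_T\lesssim d\sqrt D\,(\sqrt\Lambda+bd).$$
Finally, $\Lambda\leqslant2\sum_t\sigma_t^2+b^2\iota$ by (5.1). The total failure probability is at most $\delta/4+3e^{-\iota}\leqslant\delta$. ■

## 6 Extension to elicitable risk measures

We now let $\langle\theta^\star,x\rangle$ be the risk measure of the reward elicited by a loss $\mathcal L$, as in Saux (2024, Chapter 5). After rescaling, we assume that the derivative $\partial\mathcal L(y,\cdot)$ has all its difference quotients in $[1,\kappa]$. This includes expectiles. The noise is now the score $\eta_t=-\partial\mathcal L(Y_t,\langle\theta^\star,X_t\rangle)$, which is conditionally centred.

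We run Algorithm 1 with the balanced design and three changes.

- Real observations enter through $\mathcal L$, and exploration variables through half the squared error.
- The extrapolation factor is $\kappa\gamma$.
- In the exploration rewards, $b$ is replaced by
$$b_t=b+\frac1d\Big(\sum_{s<t}\big(|\partial\mathcal L(Y_s,\widehat y_s)|+\kappa e_s\big)^2\Big)^{1/2},\qquad e_s=2\wedge8b_s\|X_s\|_{P_s^{-1}},$$
where $\widehat y_s$ is $\langle\theta_s(Z),X_s\rangle$ clipped to $[-1,1]$.

Unlike Algorithm 1, this variant does estimate the total noise. Its exploration variables act as a linear perturbation of the loss, as in Janz et al. (2024).

**Theorem 6.1** (Risk-aware pseudo regret). *If Assumption 2.1 holds for the scores, then with probability at least $1-\delta$,*
$$\mathcal R_T\lesssim\kappa d^{3/2}\left(\sqrt{\textstyle\sum_{t=1}^T\sigma_t^2}+d(b+\kappa^2)\right).$$

*Proof of Theorem 6.1.* Lemma 3.3 applies unchanged. We work on $\mathcal H$ and assume that the first draw $Z$ of every round is regular, which fails with probability at most $Te^{-\iota/2}$.

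**Bound on the prediction error.** Suppose $b_t\geqslant b+\sqrt{\Lambda_t}/d$ and let $z$ be regular. Condition (iii) and (3.1) give $\|S(z)\|_{P^{-1}}\leqslant8\lambda b_t$. The objective has gradient $-S(z)$ at $\theta^\star$ and is strongly convex with modulus $V(z)\succcurlyeq\lambda P$. Hence
$$|\langle x,\theta(z)-\theta^\star\rangle|\leqslant8b_t\|x\|_{P^{-1}}\qquad\text{for all }x.\tag{6.1}$$
In particular $|\widehat y_t-\langle\theta^\star,X_t\rangle|\leqslant e_t$, so
$$|\eta_t|\leqslant|\partial\mathcal L(Y_t,\widehat y_t)|+\kappa e_t\leqslant|\eta_t|+2\kappa e_t .$$
By induction, the left inequality proves the assumption on $b_t$ at every round. By (5.3), $\sum_{s<T}e_s^2\lesssim d^2b_T$. The right inequality then gives $b_T\lesssim b+\sqrt{\Lambda_T}/d+\kappa\sqrt{b_T}$, and thus
$$b_T\lesssim b+\kappa^2+\sqrt{\Lambda_T}/d .$$
Condition (a) holds with $g_t(x)=24\kappa\gamma b_t\|x\|_{P_t^{-1}}$, and $\sum_tg_t(X_t)\lesssim\kappa d^{5/2}b_T$ by (5.3).

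**Optimism.** Fix $x\ne0$ and let $f$ be as in Section 4. For one replicate, condition on the weights of the real data and on $\Gamma_i=\Gamma_i^++\Gamma_i^-$. Except with probability $e^{-\iota/4}$, these satisfy $V(Z)\preccurlyeq4\lambda P$ and $\Gamma_i\geqslant\lambda$.

The ratios $\beta_i=(\Gamma_i^+-\Gamma_i^-)/\Gamma_i$ remain independent, with density proportional to $(1-\beta^2)^{\lambda-1}$. The Fisher information of this density is $(2\lambda-1)(\lambda-1)/(\lambda-2)\leqslant4\lambda$. Up to a constant, the objective is $F(\theta)-\langle\zeta,\theta\rangle$, where $F$ is fixed and
$$\zeta=b_t\sum_i\Gamma_i\beta_i\sqrt{p_i}\,v_i .$$
The replicate is $\nabla F^\star(\zeta)$. Since $F$ is smooth with modulus $4\kappa\lambda P$, its conjugate $F^\star$ is strongly convex with the inverse modulus. Write $\partial_x$ for differentiation in $\zeta$ along $x$, and $p$ for the density of $\zeta$. Then
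$$\partial_xf\geqslant\frac{\|x\|^2_{P^{-1}}}{4\kappa\lambda}\quad\text{a.e.},\qquad\mathbb E|\partial_x\log p(\zeta)|\leqslant\frac{2\|x\|_{P^{-1}}}{\sqrt\lambda\,b_t}.$$
For an interval $J$, let $\Psi(y)=\int_{-\infty}^y\mathbb 1_J\in[0,|J|]$. Integration by parts gives $\mathbb E[\mathbb 1_{f\in J}\,\partial_xf]=-\mathbb E[\Psi(f)\,\partial_x\log p]$, so
$$\mathbb P(f\in J)\leqslant\frac{8\kappa\sqrt\lambda\,|J|}{b_t\|x\|_{P^{-1}}}.$$
Apply this to $Z'$, with $J$ centred at $f(Z)$ and of length $2|f(Z)|/(\kappa\gamma)$. For regular $Z$, (6.1) bounds the right-hand side by $128\sqrt\lambda/\gamma\leqslant1/8$. The symmetry argument of Theorem 4.1 gives (b) with $\xi=0$. Lemma 5.1 and (5.1) conclude. ■

## 7 Is extrapolation needed? The exact exponent of LinDS

We return to the squared loss. LinDS appends fixed variables $(\widetilde X_i,\widetilde Y_i)_{i=1}^q$ to the data, where the $\widetilde X_i$ span $\mathbb R^d$. At each round it draws i.i.d. weights from a law $\nu_Z$ and is greedy for the weighted least squares estimate $\widetilde\theta_t$. As in the analysis that leads to the conjecture, we omit the projection step; Euclidean projection onto a centred ball would not change the actions.

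We assume that $\nu_Z$ is supported on $\mathbb R_+$, has mean $1$, variance $1$ and an exponential moment, and satisfies $\nu_Z([0,\tau])\leqslant C_Z\tau$ for all $\tau>0$. This covers $\mathcal E(1)$ and the bounded weights of the conjecture.

**Theorem 7.1** (Lower bound for LinDS). *Fix $\nu_Z$ and $\alpha\in(0,1/10)$. Let $T$ be large enough and $d=\lceil\log^2T\rceil$. For every $q$ and all exploration variables, there is a linear bandit with $\|\theta^\star\|_2\leqslant1$, rewards in $[-1,1]$ and deterministic action sets of size at most two, on which*
$$\mathbb P\big(\mathcal R_T\geqslant T^{2/3-\alpha}\big)\geqslant1/2 .$$

In this dimension both conjectured bounds read $\widetilde{\mathcal O}(\sqrt T)$, so both are false. The proof shows that strong exploration variables mask small actions, while weak ones leave a selection bias uncorrected. For the latter, we adapt the idea of stacking biased coordinates from Hamidi and Bayati (2020).

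*Proof of Theorem 7.1.* Set $M=T^{1/3}$ and, for the weights of a given round,
$$A=\sum_iZ_i\widetilde X_i\widetilde X_i^\top,\qquad B=\sum_iZ_i\widetilde Y_i\widetilde X_i,\qquad\bar A=\mathbb E[A].$$
Constants and $o(1)$ terms depend only on $\nu_Z$ and $\alpha$. We distinguish three cases.

**A noiseless test.** In the first two cases, rewards are noiseless and the first $\lfloor T/2\rfloor$ actions are forced. Each later action set is $\{\pm\epsilon u\}$, with $u$ a unit vector and $\epsilon=T^{-1/3-\alpha/2}$.

At a test round, let $H$ and $\omega uu^\top$ be the weighted design matrices of the forced actions and of the earlier tests. By Markov's inequality, $\omega\leqslant MT^{-\alpha/2}$ with probability $1-o(1)$. With $R=(A+H)^{-1}$, the Sherman–Morrison formula shows that $\langle u,\widetilde\theta_t\rangle$ has the sign of
$$u^\top RB+\ell(\theta^\star),\qquad\ell(\theta)=u^\top RH\theta+\omega\,(u^\top Ru)\langle u,\theta\rangle .$$
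Call a strictly wrong sign an error. If $\langle u,\theta\rangle>0$ and the same weights produce no error under either $\theta^\star=\theta$ or $\theta^\star=-\theta$, then
$$|u^\top RB|\leqslant\ell(\theta).\tag{7.1}$$

We will exhibit at most $2d$ instances such that, at every test round, one of them errs with probability at least $c>0$. Some instance then has at least $cT/(4d)$ errors in expectation. Errors are independent across rounds, since the estimate does not depend on the signs played earlier. Each error costs at least $\epsilon/2$, so Chebyshev's inequality gives the theorem.

**Case 1: $\|\bar A\|>M$.** Let $v$ be a top unit eigenvector of $\bar A$ and let $u\perp v$. For $s=\pm1$, force the action $y=(u+sv)/2$ and take $\theta^\star=\pm\theta$, where $\theta=(u-3sv)/4$. Then $\langle u,\theta\rangle=1/4=-\langle y,\theta\rangle$. Moreover $H=Wyy^\top$, with $W\geqslant T/4$ with probability $1-o(1)$.

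Write $Q_{xx'}=x^\top A^{-1}x'$. For one of the two signs $s$, we have $Q_{uy}\geqslant Q_{uu}/2$. For that sign, the Sherman–Morrison formula gives
$$\begin{aligned}4(1+WQ_{yy})\,\ell(\theta)&=\omega\big(Q_{uu}+W(Q_{uu}Q_{yy}-Q_{uy}^2)\big)-WQ_{uy}\\&\leqslant Q_{uu}\big(\omega(1+WQ_{vv}/4)-W/2\big).\end{aligned}$$

To bound $Q_{vv}$, take $\tau=1/(8C_Zd)$. The sum $\sum_i\mathbb 1_{Z_i\leqslant\tau}\|\widetilde X_i\|^2_{\bar A^{-1}}$ has mean at most $1/8$. With probability at least $3/4$ it is at most $1/2$. Then $A\succcurlyeq\tau\bar A/2$ and $Q_{vv}\leqslant16C_Zd/M$. Thus $\ell(\theta)<0$ with probability at least $3/4-o(1)$, which contradicts (7.1) unless one of the four instances errs.

**Case 2: $\|\bar A\|\leqslant M$ and $\mathbb E\|B\|_2^2>M^2T^{\alpha/2}$.** Force each basis vector $e_i$ exactly $\lceil M\rceil$ times, and then force $0$. Consider the $2d$ instances $u=e_i$, $\theta^\star=\pm e_i$. With probability $1-o(1)$, the diagonal matrix $H$ has entries in $[M/2,2M]$, $\omega\leqslant M/2$ and $\|A\|\leqslant\operatorname{Tr}A\leqslant d^2M$.

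Since $R\preccurlyeq H^{-1}$, we then have $\ell(e_i)=R_{ii}(H_{ii}+\omega)\leqslant2$. If no instance errs, (7.1) gives $\|RB\|_2\leqslant2\sqrt d$, so
$$\|B\|_2\leqslant2\sqrt d\,(d^2+2)M .$$
However, $B$ is affine in independent weights with a finite fourth moment, so $\mathbb E\|B\|_2^4\leqslant C(\mathbb E\|B\|_2^2)^2$. By the Paley–Zygmund inequality, $\|B\|_2\geqslant MT^{\alpha/4}/2$ with probability bounded away from zero. For large $T$, some instance therefore errs with probability at least $c$.

**Case 3: $\|\bar A\|\leqslant M$ and $\mathbb E\|B\|_2^2\leqslant M^2T^{\alpha/2}$.** Let $n=\lceil M^2T^\alpha\rceil$ and $\theta^\star=e_d/\sqrt n$. The actions $-e_i$ with $i<d$ have Rademacher noise, and all others are noiseless. There are three phases.

1. Force each $-e_i$, $i\leqslant d$, for $n$ rounds.
2. For each $i<d$, offer $\{0,e_i\}$ for $n$ rounds.
3. Offer $\{0,x\}$ until time $T$, where $x=d^{-1/2}\sum_ie_i$.

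Consider any round after phase 1 such that $x$ has not yet been played. Let $n_i\in[n,2n]$ count the observations along $e_i$, and let $H$ be the diagonal weighted design matrix of the real data. Summing over phase 1, put
$$g=n^{-1/2}\sum_s\eta_sX_s,\qquad U=n^{-1/2}\sum_sZ_s\eta_sX_s .$$
Note that $g_d=U_d=0$. The normal equations read $(A+H)\widetilde\theta_t=B+H\theta^\star+\sqrt n\,U$.

With probability $1-o(1)$, all $|g_i|$ are at most $\log T$. Given the past, Bernstein's inequality shows that the following hold up to factors polylogarithmic in $T$, except with probability $o(1/T)$:
$$\|A\|\leqslant M,\qquad\|B\|_2\leqslant MT^{\alpha/4},\qquad|H_{ii}-n_i|\leqslant\sqrt n,\qquad|U_i|\leqslant1 .$$
The normal equations then give $\|\widetilde\theta_t\|_2\leqslant1$, and in turn
$$\sqrt n\,\widetilde\theta_{t,i}=\mathbb 1_{i=d}+\frac n{n_i}U_i+\mathcal O(T^{-\alpha/5}).\tag{7.2}$$

Let $\Phi$ be the standard Gaussian c.d.f. By (7.2) and the Berry–Esseen theorem, each offer of $e_i$ in phase 2 is accepted with conditional probability $\Phi(g_i)+\mathcal O(T^{-\alpha/5})$. By Azuma's inequality, with probability $1-o(1)$, phase 2 ends with
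$$n_i/n=1+\Phi(g_i)+\mathcal O(T^{-\alpha/5})\qquad\text{for all }i<d.$$
In phase 3, therefore,
$$\sqrt{nd}\,\langle x,\widetilde\theta_t\rangle=1+\sum_{i<d}\frac{g_i}{1+\Phi(g_i)}+\sum_{i<d}\frac n{n_i}(U_i-g_i)+o(1).$$

The $g_i$, $i<d$, are i.i.d. with unit variance and converge in law to a standard Gaussian $G$. Since $1/(1+\Phi)$ is strictly decreasing, $\mathbb E[G/(1+\Phi(G))]=-c_0<0$. By uniform integrability and Chebyshev's inequality, the first sum is at most $-c_0d/2$ with probability $1-o(1)$.

Given the past, the second sum is a centred linear form in fewer than $nd$ weights, with coefficients at most $n^{-1/2}$ in absolute value. By Bernstein's inequality, it exceeds $c_0d/4$ with probability at most $e^{-cd}=o(1/T)$. With probability $1-o(1)$, the optimal action $x$ is thus never played, and
$$\mathcal R_T\geqslant\frac{T-2nd}{\sqrt{nd}}\geqslant T^{2/3-\alpha}.\qquad■$$

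**Proposition 7.2** (Matching upper bound). *Let Assumption 2.1 hold with $b=1$, and take $\lambda=16\iota^2\lceil T^{1/3}\rceil$. With $\mathcal E(1)$ weights and $\lambda$ copies of each $(e_i,\pm8\sqrt\lambda)$, LinDS satisfies $\mathcal R_T\lesssim dT^{2/3}$ with probability at least $1-\delta$.*

*Proof of Proposition 7.2.* The bound is trivial unless $T\geqslant d^3$, in which case Lemma 3.3 applies to the plain design with this $\lambda$. For regular $z$, condition (iv) with $\Delta=0$ and $\|u\|_V^2=d$ gives $\|N(z)\|_{V^{-1}}\lesssim\sqrt d$. Condition (i) gives $\|S(z)-N(z)\|_2\lesssim\lambda\sqrt d$. Hence (a) holds with $g_t(x)=\iota^C\sqrt{\lambda d}\,\|x\|_{V_t^{-1}}$.

Let $u=V(Z)^{-1}X_t^\star$, and let $Z_{ik}^\pm$ be the weight of the $k$-th copy of $(e_i,\pm8\sqrt\lambda)$. Then
$$\langle X_t^\star,\theta(Z)-\theta^\star\rangle=\langle u,N(Z)\rangle-\sum_i(\Gamma_i^++\Gamma_i^-)\theta_i^\star u_i+8\sqrt\lambda\sum_{i,k}u_i(Z_{ik}^+-Z_{ik}^-).$$
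Since $\|u\|^2_{V(Z)}=\langle u,X_t^\star\rangle\leqslant\|u\|_2$, the first term is at least $-\lambda\|u\|_2-\|N(Z)\|^2_{V(Z)^{-1}}/(4\lambda)$. For regular $Z$, the second is at least $-3\lambda\|u\|_2$.

Swapping $Z_{ik}^+$ and $Z_{ik}^-$ leaves $u$ unchanged. Given the real weights and the unordered pairs, the third term is therefore a Rademacher sum. By Chebyshev's inequality, $\sum_k(Z_{ik}^+-Z_{ik}^-)^2\geqslant\lambda$ for all $i$, except with probability $20d/\lambda$. Its standard deviation is then at least $8\lambda\|u\|_2$. By the Paley–Zygmund inequality and symmetry, it is at least $4\lambda\|u\|_2$ with probability at least $3/32$.

So (b) holds with $\xi\lesssim d/\lambda$, and Lemma 5.1 gives $\mathcal R_T\lesssim d\sqrt{\lambda T}+dT/\lambda\lesssim dT^{2/3}$. ■

## Conclusion

Fixed exploration variables cannot give LinDS a $\sqrt T$ regret with polynomial dependence on the dimension. Extrapolating between two replicates does, and with balanced weights the bootstrap also adapts to arbitrary unknown variances.

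Several questions remain. Our tuning uses the horizon and conservative logarithmic factors. The lower-order term is $d$ times that of the layered methods, and for general action sets the leading term keeps the factor $\sqrt d$ of inflated Thompson sampling. For nonquadratic losses, we do not know whether variance adaptation is possible without a data-dependent exploration level.
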